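# Optimality of the Discrete Newton's Algorithm Among Parametric Algorithms for the Submodular Line Search Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The submodular line search problem asks for the largest $\delta$ such that $\delta a$ lies in the polytope of a nonnegative submodular function $f$ on $n$ elements. The discrete Newton's algorithm solves it in $O(n^2)$ iterations, and it has been asked whether accelerated variants do better. We settle this for all *parametric* algorithms, which learn about $f$ only by minimizing $f-\delta a$ for values $\delta\ge 0$ of their choice.

To each direction $a$ we attach a combinatorial invariant $D(a)$, whose maximum is $\lfloor (n+1)^2/4\rfloor$. In the worst case over $f$, the best parametric algorithm takes exactly $D(a)$ rounds, even if it is randomized and may try any finite number of values in a round. The unmodified discrete Newton's algorithm takes at most $7D(a)+1$ iterations. It is therefore optimal in this class, up to a constant factor, for every direction separately.

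For one explicit direction and polynomially many values per round, an $\Omega(n^2)$ bound persists for function values of polynomial bit length, even if the algorithm may also make $n/20$ evaluations or minimizations off the line. We deduce quadratic lower bounds for the look-ahead Newton method and for the extended Newton method for quickest transshipments.

## 1 Introduction

In this section, we collect two facts about ring families, describe the line search problem and the class of algorithms under study, and state our results.

### 1.1 Submodular Functions and Ring Families

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbb R$ is *submodular* if $f(A)+f(B)\ge f(A\cap B)+f(A\cup B)$ for all $A,B\subseteq V$. Equivalently, every *second difference*
$$f(S\cup\{u,v\})-f(S\cup\{u\})-f(S\cup\{v\})+f(S),\qquad u\ne v,\quad u,v\notin S,$$
is nonpositive. For $x\in\mathbb R^V$ we write $x(S)=\sum_{u\in S}x_u$.

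Our basic examples come from directed graphs. Let $*$ be a symbol outside $V$. An *arc* is a pair $(u,v)$ of distinct elements with $u\in V$ and $v\in V\cup\{*\}$. It *leaves* $S\subseteq V$ if $u\in S$ and $v\notin S$. Given nonnegative arc weights, the *cut function* assigns to $S$ the total weight of the arcs leaving $S$. Its second difference in $u,v$ is minus the total weight of the arcs between $u$ and $v$, so it is submodular.

A *ring family* is a family of subsets of $V$ closed under union and intersection. In this paper every ring family contains $\emptyset$, including the one generated by a list of sets. The first lemma is a form of the growth estimate of Goemans, Gupta and Jaillet [4].

**Lemma 1.** *Let $\phi\ge0$ be submodular, let $\mathcal R$ be a ring family, and let $\mathcal R'$ be generated by $\mathcal R$ and a set $S$. Then $\max_{\mathcal R'}\phi\le 2\max_{\mathcal R}\phi+\phi(S)$.*

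*Proof.* The sets $X\cup(Y\cap S)$ with $X\in\mathcal R$ and $Y\in\mathcal R\cup\{V\}$ form a ring family, which is $\mathcal R'$. Since $\phi\ge0$, both $\phi(A\cup B)$ and $\phi(A\cap B)$ are at most $\phi(A)+\phi(B)$. □

The second lemma is the classical description of a ring family by arcs. Let $A(\mathcal R)$ be the set of arcs that leave no member of $\mathcal R$.

**Lemma 2.** *Let $X,Y\subseteq V$ be disjoint. If no arc of $A(\mathcal R)$ goes from $X$ to $Y\cup\{*\}$, then some member of $\mathcal R$ contains $X$ and avoids $Y$. In particular, $\mathcal R$ consists exactly of the sets that no arc of $A(\mathcal R)$ leaves.*

*Proof.* For $u\in X$ and $v\in Y\cup\{*\}$, choose $T_{uv}\in\mathcal R$ containing $u$ but not $v$. The set $\bigcup_u\bigcap_vT_{uv}$ is as required. For the last claim, take $Y=V\setminus X$. □

### 1.2 Submodular Line Search and Parametric Algorithms

The submodular polytope of $f$ is $P(f)=\{x\in\mathbb R^V: x(S)\le f(S)\text{ for all }S\subseteq V\}$. Once the starting point is translated to the origin, line search in $P(f)$ takes the following form.

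**Problem 3.** *Given a submodular $f\ge0$ with $f(\emptyset)=0$, and a vector $a\in\mathbb R^V$ with a positive entry, find*
$$\delta^*=\max\{\delta:\delta a\in P(f)\}=\min\{f(S)/a(S):a(S)>0\}.$$

These assumptions on $f$ and $a$ hold throughout. We put $k_\delta=f-\delta a$. For $\delta\ge0$, the minimum of $k_\delta$ is negative exactly when $\delta>\delta^*$.

**Algorithm 1** (Discrete Newton's Algorithm). Start from any $\delta_1\ge\delta^*$. For $i=1,2,\dots$:

1. Find a minimizer $S_i$ of $k_{\delta_i}$.
2. If $k_{\delta_i}(S_i)=0$, return $\delta_i$. Otherwise set $\delta_{i+1}=f(S_i)/a(S_i)$.

The *standard initialization* is $\delta_1=\min\{f(\{u\})/a_u:a_u>0\}$.

For $a\ge0$ the algorithm takes at most $n+1$ iterations, by the monotonicity theorem of Topkis [12]. Artemova and Yu [1] matched this bound for a large $\delta_1$. For arbitrary $a$, Goemans, Gupta and Jaillet [4] proved an upper bound of $n^2+O(n\log^2n)$. Dadush, Koh, Natura and Végh [3] obtained $O(n^2)$ for a look-ahead variant. Schlöter, Skutella and Tran [11], and recently Kamiyama [6], use variants with long jumps for the quickest transshipment problem.

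Artemova and Yu asked for matching lower bounds, both for Algorithm 1 and for the variants in [3] and [11]. Gupta and Zhu [5] asked whether more aggressive variants, with several minimizations per iteration, converge faster. We treat these questions together.

**Definition 4.** *A* parametric algorithm *is given $a$ and a number $\delta_1\ge\delta^*$, and works in rounds. In each round it chooses finitely many values $\delta\ge0$. For each of them it receives a minimizer $S$ of $k_\delta$ and the value $f(S)$. At the end it outputs a number, which should be $\delta^*$.*

The algorithm may be randomized, and its own computation is unrestricted. Ties are broken by any fixed rule that depends only on the family of minimizers, for instance by returning the largest one.

The algorithms of Nagano [8] and of Gupta and Zhu [5] access $f$ in other ways and are not parametric in this sense. A similar oracle is studied in [7], where the goal is to approximate the value of a continuous fractional program.

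### 1.3 Results and Outline

The complexity of a direction is governed by the following number.

**Definition 5.** *The* depth *$D(a)$ is the largest $t$ for which there are ring families $\mathcal R_1\supseteq\dots\supseteq\mathcal R_t$ with*
$$\max_{S\in\mathcal R_1}a(S)>\max_{S\in\mathcal R_2}a(S)>\dots>\max_{S\in\mathcal R_t}a(S)>0.$$

**Theorem 6.** *Fix a direction $a$.*

1. *For every $f$ and every $\delta_1\ge\delta^*$, the discrete Newton's algorithm takes at most $7D(a)+1$ iterations.*
2. *For every randomized parametric algorithm with fewer than $D(a)$ rounds and every $\varepsilon>0$, there is a cut function $f$ with rational weights and $\delta^*<1$ on which the algorithm, given $\delta_1=1$, succeeds with probability at most $\varepsilon$.*
3. *A deterministic parametric algorithm finds $\delta^*$ in $D(a)$ rounds for every $f$.*

If $a$ has $p$ positive and $q$ negative entries, then $D(a)\le p(q+1)$, and this is attained. Random Gaussian directions also have quadratic depth with high probability (Corollary 12).

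The function in part 2 depends on the algorithm, and we do not bound its encoding length. Our second theorem removes these limitations for one direction, and it allows the algorithm to leave the line. A *free query* either evaluates $f$ on an arbitrary set, or returns a minimizer of $f-x$ and its value for an arbitrary $x\in\mathbb R^V$.

**Theorem 7.** *Let $n=3m$ with $m\ge2$, and let $Q$ be a positive integer. Let $a$ have $2m$ entries equal to $m+1$ and $m$ entries equal to $-1$. There is a distribution on instances $f$, with $1<\delta^*<2$ and rational values of $O(n^2\log(nQ))$ bits, that has the following property.*

*Suppose a randomized algorithm is given all singleton values of $f$. It then interleaves at most $R$ rounds, each with at most $Q$ values $\delta\ge0$, and at most $E$ free queries. If it finds $\delta^*$ with probability at least $2/3$, then*
$$R+(n+3)E\ \ge\ \frac{n^2}{18}-n.$$

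Thus a Newton-type method with $o(n^2)$ rounds has to leave the line $\Omega(n)$ times.

In section 2, we prove Theorem 6 and estimate the depth. In section 3, we prove Theorem 7. Section 4 applies both theorems to the known variants, and section 5 lists open questions.

## 2 A Fixed Vector $a$

Let $\Sigma=\max_Sa(S)$, and let $\sigma$ be the least positive difference between two numbers of the form $a(S)$. Note that $0<\sigma\le\Sigma$. We write $F=k_{\delta^*}$, which is nonnegative and submodular. The use of $F$ as a potential follows [3].

### 2.1 An Upper Bound for the Discrete Newton's Algorithm

We turn a long run of the algorithm into a chain as in Definition 5, by means of two observations.

**Lemma 8.** *Let $S$ minimize $k_\delta$, and let $\delta'<\delta$. If $k_{\delta'}(T)<k_{\delta'}(S)$, then $a(T)<a(S)$.*

*Proof.* We have $(\delta-\delta')a(T)=k_{\delta'}(T)-k_\delta(T)<k_{\delta'}(S)-k_\delta(S)=(\delta-\delta')a(S)$. □

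**Lemma 9.** *Let $T_1,\dots,T_s$ be sets with $a(T_s)>0$, and let $\mathcal L_i$ be the ring family generated by $T_i,\dots,T_s$. If $\max_{\mathcal L_{i+1}}a<a(T_i)$ for all $i<s$, then $s\le D(a)$.*

*Proof.* Since $T_i\in\mathcal L_i$, the families $\mathcal L_1\supseteq\dots\supseteq\mathcal L_s$ satisfy Definition 5. □

We first explain the idea. While $F(S_i)$ decreases geometrically, Lemma 1 shows that the later minimizers generate only sets with small $F$, and Lemma 8 applies. When $F(S_i)$ stalls, we must instead measure sets at the current value of $\delta$. Changing this reference point costs $O(\log n)$ iterations each time in the analysis of [4]. We avoid the loss because, during a stall, the inequality $F\ge0$ prevents the generated sets from having very negative $a$-value.

*Proof of Theorem 6, part 1.* Let $1,\dots,t$ be the iterations with $\delta_i>\delta^*$, so that there are $t+1$ iterations in all. For $i\le t$, define the positive numbers
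$$d_i=\delta_i-\delta^*,\qquad g_i=a(S_i),\qquad \eta_i=-k_{\delta_i}(S_i),$$
and let $d_{t+1}=0$. The update rule gives
$$\eta_i=g_i(d_i-d_{i+1}),\qquad F(S_i)=g_id_{i+1}.\tag{1}$$
For $i<j\le t$, the inequality $k_{\delta_i}(S_j)\ge-\eta_i$ reads
$$\eta_j+(\delta_i-\delta_j)g_j\le\eta_i.\tag{2}$$
For $j=i+1$, this is Radzik's inequality [10]:
$$\frac{\eta_{i+1}}{\eta_i}+\frac{g_{i+1}}{g_i}\le1.\tag{3}$$
In particular, $\eta_i$ and $g_i$ are strictly decreasing.

Let $\Phi_i=g_id_i$ and $\Phi_{t+1}=0$. By (1), we have $\Phi_{i+1}\le F(S_i)<\Phi_i$. Call an iteration $i\le t$ *contracting* if $\Phi_{i+1}\le\frac34\Phi_i$, and *stalling* otherwise. For each type, we select a subsequence of the iterations. For a selected $i$, we let $\mathcal L_i$ be the ring family generated by the sets $S_j$ with $j\ge i$ selected.

*Contracting iterations.* Select the first one and every fifth one after it. If $i<j$ are consecutive selected iterations, then four contracting iterations lie strictly between them, so
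$$F(S_j)<\Phi_j\le(3/4)^4\,\Phi_{i+1}<F(S_i)/3.$$
Lemma 1 and backward induction give $\max_{\mathcal L_j}F\le3F(S_j)$ for every selected $j$. Hence $\max_{\mathcal L_j}F<F(S_i)$, and Lemma 8 gives $\max_{\mathcal L_j}a<g_i$. By Lemma 9, at most $D(a)$ iterations are selected. So at most $5D(a)$ iterations are contracting.

*Stalling iterations.* If $i$ is stalling, then $i<t$, and both $d_{i+1}>\frac34d_i$ and $g_{i+1}>\frac34g_i$. By (1) and (3),
$$\eta_i<g_id_i/4,\qquad \eta_{i+1}<\eta_i/4.\tag{4}$$
Select the first stalling iteration and every second one after it. For consecutive selected iterations $i<j$, another stalling iteration lies between them, so
$$\eta_j<\eta_{i+1}/4<\eta_i/16.\tag{5}$$
We claim that every selected $j$ satisfies
$$k_{\delta_j}(X)\le3\eta_j\qquad\text{for all }X\in\mathcal L_j.\tag{6}$$
This holds for the last one, since then $\mathcal L_j=\{\emptyset,S_j\}$. Assume it for $j$, let $i$ be the preceding selected iteration, and take $X\in\mathcal L_j$. From $0\le F(X)=k_{\delta_j}(X)+d_ja(X)$ and (4), we get
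$$-a(X)\le3\eta_j/d_j<\tfrac34g_j.$$
Then (2) and (5) yield
$$k_{\delta_i}(X)=k_{\delta_j}(X)-(\delta_i-\delta_j)a(X)\le3\eta_j+\tfrac34\eta_i<\eta_i.$$
The function $k_{\delta_i}+\eta_i$ is nonnegative and submodular. It vanishes at $S_i$ and is at most $2\eta_i$ on $\mathcal L_j$. By Lemma 1 it is at most $4\eta_i$ on $\mathcal L_i$, which proves (6) for $i$.

On the other hand, $j\ge i+2$, so
$$k_{\delta_j}(S_i)=g_i(\delta_{i+1}-\delta_j)\ge g_{i+1}(\delta_{i+1}-\delta_{i+2})=\eta_{i+1}>4\eta_j.$$
Comparing with (6), Lemma 8 gives $\max_{\mathcal L_j}a<g_i$. By Lemma 9, at most $2D(a)$ iterations are stalling. Altogether $t\le7D(a)$. □

### 2.2 A Matching Lower Bound for All Parametric Algorithms

Consider a list of arcs $e_1,\dots,e_L$. Let $\alpha_l$ be the maximum of $a(S)$ over the sets that none of $e_1,\dots,e_l$ leaves. Then $\Sigma=\alpha_0\ge\alpha_1\ge\dots\ge0$. Call $e_l$ *critical* if $\alpha_l<\alpha_{l-1}$, and call the list *complete* if $\alpha_{L-1}>\alpha_L=0$.

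**Proposition 10.** *Suppose a complete list has $t$ critical arcs. For every randomized parametric algorithm with fewer than $t$ rounds and every $\varepsilon>0$, there are positive rational weights on the list whose cut function has $\delta^*<1$, and on which the algorithm, given $\delta_1=1$, succeeds with probability at most $\varepsilon$.*

The proof uses a resisting oracle in the sense of [9]. Each critical arc contributes one line to the lower envelope $\min_Sk_\delta(S)$, and we reveal one line per round. The main point is that the earlier lines can be kept exactly fixed while the later ones are chosen.

*Proof.* Let $l_1<\dots<l_t=L$ be the critical positions, and let $g_i=\alpha_{l_i-1}$. Thus $\Sigma=g_1>\dots>g_t>0$. Let $\chi(S)\in\{0,1\}^L$ record which arcs leave $S$.

Among the sets with $a(S)=g_i$, let $\mathcal S_i$ consist of those with lexicographically smallest $\chi(S)$, and call this vector $\chi^i$. Its first nonzero entry is in position $l_i$, because $\alpha_{l_i-1}=g_i>\alpha_{l_i}$.

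*The weights.* Fix an integer $K\ge3\Sigma/\sigma$, and put $\Lambda=2K^{L+1}$. Let $y_1,\dots,y_t$ be any positive rationals with $y_1<\sigma$ and $y_{i+1}\le y_i/\Lambda$. Define $c_L,\dots,c_1$ in this order by
$$c_{l_i}=y_i-\sum_{l>l_i}c_l\chi^i_l,\qquad\qquad c_l=Kc_{l+1}\quad\text{if }e_l\text{ is not critical}.$$
Then $c_L=y_t>0$, and $c_l\ge Kc_{l+1}$ for all $l<L$ by backward induction. Indeed, for $i<t$ we have $c_{l_i+1}\le K^Ly_{i+1}$, and the weights after position $l_i$ sum to at most twice this. Hence
$$c_{l_i}\ge(\Lambda-2K^L)\,y_{i+1}\ge K^{L+1}y_{i+1}\ge Kc_{l_i+1}.$$

Let $f$ be the cut function with these weights. Each weight exceeds the sum of all later ones, so $f$ orders sets as $\chi$ does lexicographically. Therefore $\mathcal S_i$ is exactly the family of minimizers of $f$ subject to $a(S)=g_i$, and $f=y_i$ on it.

Every set with $a(S)>0$ is left by some arc, so it has $f(S)\ge y_t$. If $a(S)>g_t$, then $S$ is left by an arc before $e_L$, so $f(S)/a(S)\ge Ky_t/\Sigma>y_t/g_t$. It follows that $\delta^*=y_t/g_t<1$.

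*The answers.* Suppose $a(S)=\lambda g_j+(1-\lambda)g_{j+1}$ with $j<t$ and $0<\lambda<1$. Then $\lambda\le1-\sigma/\Sigma$. One of the first $l_j$ arcs leaves $S$, so $f(S)\ge c_{l_j}$. Since $y_j\le(1+2/K)c_{l_j}$ and $y_{j+1}\le(2/K)c_{l_j}$, we have
$$\lambda y_j+(1-\lambda)y_{j+1}\le(\lambda+2/K)\,c_{l_j}<f(S).$$
So $S$ minimizes $k_\delta$ for no $\delta$.

Now let $\delta>y_i/\sigma$. A set with $a(S)<g_i$ has
$$k_\delta(S)\ge-\delta(g_i-\sigma)>y_i-\delta g_i,$$
so it is not a minimizer either. Hence the minimizers are the members of those $\mathcal S_j$ with $j\le i$ for which $y_j-\delta g_j$ is least. The families $\mathcal S_j$ do not depend on $y_1,\dots,y_t$, and neither does the answer at $\delta=0$. We conclude that the answer to any query outside $(0,y_i/\sigma]$ is determined by $y_1,\dots,y_i$.

*The adversary.* Suppose $y_1,\dots,y_{i-1}$ have been chosen, where $i<t$. They let us simulate the first $i-1$ rounds, aborting if some round $j$ contains a query in $(0,y_j/\sigma]$.

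The queries of round $i$ in this simulation form a random finite set. So the probability that one of them lies in $(0,\tau]$ tends to $0$ as $\tau\to0$. Choose an admissible $y_i$ so small that the simulation aborts in round $i$ with probability at most $\varepsilon/t$.

After $t-1$ rounds, at most $t/\varepsilon$ numbers are output with probability greater than $\varepsilon/t$. Choose an admissible $y_t$ such that $y_t/g_t$ is not among them. On the resulting $f$, the real run agrees with the simulation unless the latter aborts. So the algorithm succeeds with probability at most $\varepsilon$. □

*Proof of Theorem 6, part 2.* Take a longest chain in Definition 5. List the arcs of $A(\mathcal R_1)$, then the new arcs of $A(\mathcal R_2)$, and so on, followed by all remaining arcs. Stop when $\alpha_l$ first becomes $0$. By Lemma 2, the sequence $\alpha_l$ takes each of the values $\max_{\mathcal R_i}a$. So the list has at least $D(a)$ critical arcs, and Proposition 10 applies. □

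### 2.3 The Exact Number of Rounds

The lower bound is attained by adding a fine grid of trial points to each Newton step.

*Proof of Theorem 6, part 3.* Let $K=\lceil4\Sigma^2/\sigma^2\rceil$. We maintain an interval $[\ell,r]$ containing $\delta^*$, initially from $0$ to the given upper bound. In each round, divide it into $K$ equal parts and query all $K+1$ endpoints. If no minimum is negative, then $r=\delta^*$.

Otherwise, in round $i$, let $\beta_i$ be the smallest query with a negative minimum, and let $S_i$ be the set returned there. Put $g_i=a(S_i)$, $\eta_i=-k_{\beta_i}(S_i)$ and $d_i=\beta_i-\delta^*$, and update
$$r=f(S_i)/g_i,\qquad \ell=\max\{0,\ \beta_i-\eta_i/\sigma\}.$$
A set attaining $\delta^*$ has $a$-value at least $\sigma$. So $\eta_i\ge\sigma d_i$, and the new interval contains $\delta^*$.

Suppose that rounds $1,\dots,s$ all begin with $r>\delta^*$. It suffices to prove $s\le D(a)$, since then $r=\delta^*$ after $D(a)$ rounds. Put $d_{s+1}=0$. The interval after round $i$ has length at most $\eta_i/\sigma\le\Sigma d_i/\sigma$, and its right endpoint is $\delta^*+F(S_i)/g_i$. Therefore
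$$d_{i+1}\le\frac{\sigma}{4\Sigma}\,d_i,\qquad g_id_{i+1}\le F(S_i)<g_id_i.\tag{7}$$

Let $M_i$ be the maximum of $F$ on the ring family generated by $S_i,\dots,S_s$, with $M_{s+1}=0$. Lemma 1 and (7) give $M_i\le2\Sigma d_i$ by backward induction.

For $i<s$ we have $k_{\beta_{i+1}}(S_{i+1})<0\le k_{\beta_{i+1}}(S_i)$, so $g_{i+1}\le g_i-\sigma$ by Lemma 8. Hence
$$M_{i+1}\le F(S_{i+1})+2M_{i+2}<(g_i-\sigma)d_{i+1}+4\Sigma d_{i+2}\le g_id_{i+1}\le F(S_i).$$
Lemmas 8 and 9 now give $s\le D(a)$. □

### 2.4 Dependency of the Depth on $a$

Let $P$ and $N$ be the sets of positive and negative coordinates of $a$, of sizes $p$ and $q$. Order each of them arbitrarily. Let $P_i$ and $N_j$ be their initial segments, for $0\le i\le p$ and $0\le j\le q$.

**Lemma 11.** *The depth $D(a)$ is at most $p(q+1)$. It is at least the number of distinct positive values among the numbers $a(P_i\cup N_j)$.*

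*Proof.* Let $\mathcal R\supseteq\mathcal R'$ be ring families such that $A(\mathcal R)$ and $A(\mathcal R')$ contain the same arcs from $P$ to $N\cup\{*\}$. For $S\in\mathcal R$, Lemma 2 gives a set $T\in\mathcal R'$ that contains $S\cap P$ and avoids $N\setminus S$. Then $a(T)\ge a(S)$, so the two families have the same maximum. Thus each step of a chain as in Definition 5, extended by the family $\{\emptyset\}$, adds one of these $p(q+1)$ arcs.

For the lower bound, let $\mathcal R_\tau$ consist of the sets $P_i\cup N_j$ with $a$-value at most $\tau$, where $\tau>0$. The union of two members has $a$-value at most that of the member with the larger $i$. Their intersection has $a$-value at most that of the member with the smaller $j$. So $\mathcal R_\tau$ is a ring family. Now let $\tau$ run through the positive values in decreasing order. □

**Corollary 12.**

1. *If $a\ge0$, then $D(a)=p$.*
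2. *If $a=q+1$ on $P$ and $a=-1$ on $N$, then $D(a)=p(q+1)$. Hence the maximum depth on $n$ elements is $\lfloor(n+1)^2/4\rfloor$.*
3. *For an integer $U\ge1$, the maximum depth of an integer vector with entries in $[-U,U]$ is $\Theta(n\min\{n,U\})$.*
4. *If the entries of $a$ are independent standard Gaussians, then $D(a)\ge(1/8-o(1))n^2$ with probability $1-o(1)$.*

*Proof.* Part 1 is immediate from Lemma 11. In part 2, the numbers $i(q+1)-j$ include $1,\dots,p(q+1)$.

In part 3, there are at most $nU$ positive values $a(S)$, which together with part 2 gives the upper bound. For the lower bound, apply part 2 with $q=\min\{U,\lceil n/2\rceil\}-1$ and $p=n-q$.

In part 4, the values $a(P_i\cup N_j)$ are almost surely distinct. By the law of large numbers, with probability $1-o(1)$ we have $p,q=n/2+o(n)$ and $a(P_i\cup N_j)=\sqrt{2/\pi}\,(i-j)+o(n)$ uniformly in $i,j$. So a fraction $1/2-o(1)$ of these values are positive. □

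## 3 Algorithms That Leave the Line

We now prove Theorem 7. The minimizers in our construction follow the pattern proposed in [1, Section 3.2.4]: add the negative elements one at a time, then remove them all together with one positive element, and repeat. We call each repetition a *phase*.

Two kinds of randomness slow the algorithm down. The roots of the successive lines are separated by random, rapidly shrinking gaps, so a round reveals only one more line. In addition, each phase has a random key, and a set with the wrong key carries no information about later phases. This masking is adapted from the recursive construction of Chakrabarty, Graur, Jiang and Sidford [2].

### 3.1 The Construction

Let $V$ consist of elements $v_1,\dots,v_m$ with $a$-value $-1$, and disjoint pairs $B_1,\dots,B_m$ of elements with $a$-value $m+1$. Let $B$ be the union of the pairs. Put
$$\Sigma=2m(m+1),\qquad K=100\,Qn^5,\qquad b_s=s(m+1)+1\ \ (0\le s\le m),\qquad t=b_m.$$

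All of the following random choices are independent and uniform. In each $B_s$, choose a *key* $z_s$, and call the other element $w_s$. For $1\le i\le t$, choose $U_i\in\{K,\dots,2K-1\}$, and set
$$r_0=2,\qquad r_i=r_{i-1}-U_iK^{-(i+1)}.$$
Then
$$K^{-(i+1)}\le r_i-r_l\le3K^{-(i+1)}\qquad(0\le i<l\le t).\tag{8}$$

For $i=b_{s-1}+j$ with $1\le s\le m$ and $0\le j\le m$, define
$$S_i=\{z_1,\dots,z_{s-1}\}\cup B_s\cup\dots\cup B_m\cup\{v_1,\dots,v_j\}.$$
Also let $S_t=\{z_1,\dots,z_m\}$. The slopes $g_i=a(S_i)=\Sigma+1-i$ run through all integers from $\Sigma$ down to $\Sigma/2$. Our aim is to have $f(S_i)=r_ig_i$.

With the same indexing, define
$$\rho_s=r_{b_s},\qquad \mu_s=16\Sigma K^{-(b_s+1)},\qquad y_{s,j}=g_i(r_i-\rho_s),$$
$$c_{s,j}=y_{s,j-1}-y_{s,j}\ \ (1\le j\le m),\qquad c_{s,m+1}=y_{s,m}-(s-1)\mu_s.$$
By (8), we have $\frac12\Sigma K^{-(i+1)}\le y_{s,j}\le3\Sigma K^{-(i+1)}$. Hence $y_{s,j}\le(6/K)y_{s,j-1}$ and $y_{s,m}\ge K\mu_s/32\ge m\mu_s$, which gives
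$$c_{s,1}>c_{s,2}>\dots>c_{s,m+1}\ge\mu_s.\tag{9}$$

Let $\nu_1=2$, and let $\nu_s=\mu_s$ for $s\ge2$. Writing $[\cdot]$ for an indicator, put
$$G_s(S)=[w_s\in S]\Big(c_{s,m+1}+\sum_{j:\,v_j\notin S}c_{s,j}+\mu_s|B\setminus S|\Big)+[z_s\notin S]\,\nu_s|S|.$$
This is a cut function. It has an arc from $w_s$ to $*$ and to every other element, and an arc from every other element to $z_s$. All of these arcs have weight at least $\mu_s$.

The *level* of $S$ is the least $s$ with $S\cap B_s\ne\{z_s\}$, or $m+1$ if there is none. Finally, define
$$f(S)=\begin{cases}\rho_sa(S)+G_s(S)&\text{if }S\text{ has level }s\le m,\\ \rho_ma(S)&\text{if }S\text{ has level }m+1.\end{cases}$$
Then $f(\emptyset)=0$. All values of $f$ are multiples of $K^{-(t+1)}$ of size $O(n^2)$, so they have $O(n^2\log(nQ))$ bits.

**Lemma 13.** *Let $1\le s\le m$. A nonempty set of level $s$ has $f(S)-\rho_sa(S)\ge\mu_s$. A set of level greater than $s$ has $|f(S)-\rho_sa(S)|\le\mu_s/2$.*

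*Proof.* A set of level $s$ contains $w_s$ or omits $z_s$. So $G_s(S)\ge\mu_s$ if $S\ne\emptyset$.

For $s<s'\le m$, we have
$$0\le G_{s'}\le y_{s',0}+2n\mu_{s'}\le\left(\tfrac3{16}+\tfrac1{16}\right)\mu_{s'-1}\le\mu_s/4.$$
Moreover, (8) gives $|\rho_{s'}-\rho_s|\,|a(S)|\le\frac3{16}\mu_s$ for $s\le s'\le m$. These two bounds prove the second claim. □

**Lemma 14.** *The function $f$ is submodular.*

*Proof.* The sets of level at least $s$ form a subcube $\mathcal C_s$, in which the elements of $B_1,\dots,B_{s-1}$ are fixed. On $\mathcal C_{m+1}$, the function $f$ is modular. Suppose that it is submodular on $\mathcal C_{s+1}$.

Since $G_s$ vanishes on $\mathcal C_{s+1}$, on $\mathcal C_s$ we can write $f=\rho_sa+G_s+\psi$. Here $\psi=f-\rho_sa$ on $\mathcal C_{s+1}$, and $\psi=0$ elsewhere. Consider a second difference within $\mathcal C_s$, in elements $u$ and $v$.

If $u,v\notin B_s$, then its four sets lie all inside or all outside $\mathcal C_{s+1}$. So the second differences of both $\psi$ and $G_s$ are nonpositive.

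Otherwise, at most two of the four sets lie in $\mathcal C_{s+1}$, and the second difference of $\psi$ is at most $\mu_s$ by Lemma 13. In this case $G_s$ has an arc between $u$ and $v$, so its second difference is at most $-\mu_s$.

Thus $f$ is submodular on $\mathcal C_s$, and by induction on $\mathcal C_1=2^V$. □

**Lemma 15.** *We have $f(S)>0$ for $S\neq\emptyset$, and $\delta^*=r_t$. For each $i$, the set $S_i$ is the unique minimizer of $f$ subject to $a(S)=g_i$, and $f(S_i)=r_ig_i$.*

*Proof.* For $i=b_{s-1}+j<t$, the set $S_i$ has level $s$, and telescoping gives $G_s(S_i)=y_{s,j}$. So $f(S_i)=r_ig_i$. This also holds for $i=t$, which we regard as the case $s=m+1$, $j=0$.

Suppose that $a(S)=g_i$. Reducing modulo $m+1$ shows that $S$ contains exactly $j$ negative elements, so it omits exactly $s-1$ positive ones. Its level is therefore at most $s$.

If its level is $s'<s$, then Lemma 13 gives $f(S)\ge\rho_{s'}g_i+\mu_{s'}>f(S_i)$. If its level is $s$, then $S\cap B=S_i\cap B$, and (9) gives $f(S)>f(S_i)$ unless $S=S_i$.

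Next, $f-r_ta$ vanishes on level $m+1$. On a nonempty set of level $s\le m$, it is at least $\mu_s-\frac3{16}\mu_s>0$. So $f\ge r_ta$, with equality at $S_t$. This shows that $\delta^*=r_t$, and that $f(S)>0$ whenever $a(S)>0$. A nonempty set with $a(S)\le0$ consists of negative elements only, and then $f(S)=(2-\rho_1)|S|>0$. □

### 3.2 A Quadratic Lower Bound

*Proof of Theorem 7.* We may assume that $R,E\le n^2$. By averaging over its random choices, we may also assume that the algorithm is deterministic.

We expose the instance in $t$ stages. Stage $i$ reveals $U_i$, and stage $b_s$ with $s\ge1$ also reveals $z_s$. The first $i$ stages determine $r_1,\dots,r_i$ and $S_1,\dots,S_i$. The first $b_s$ stages determine which sets have level at most $s$, and the values of $f$ on them.

We simulate the algorithm while keeping a counter $i$, such that all answers so far are determined by the first $i$ stages. The decision to expose a further stage will depend only on the stages already exposed. So the unexposed stages stay independent and uniform.

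Singletons have level at most $2$, so we start with $i=b_2=2m+3$. We stop if $i$ reaches $t$, or if one of the *bad* events below occurs.

*A round.* Expose stage $i+1$. Call a query $\delta$ bad if $|\delta-r_{i+1}|\le3\Sigma K^{-(i+2)}$. The number $r_{i+1}$ is uniform on $K$ points with spacing $K^{-(i+2)}$. So each query is bad with probability at most $(6\Sigma+1)/K$.

Suppose that $\delta$ is not bad. If $\delta<r_{i+1}$, then $0\le\delta<r_t$ by (8). By Lemma 15, the unique minimizer is then $\emptyset$.

If $\delta>r_{i+1}$, then (8) gives $\delta-r_t>g_{i+1}(r_{i+1}-r_t)$. Since $f\ge r_ta$, every set with $a(S)\le g_{i+1}-1$ satisfies
$$k_\delta(S)\ge-(\delta-r_t)(g_{i+1}-1)>g_{i+1}(r_{i+1}-\delta)=k_\delta(S_{i+1}).$$
By Lemma 15, all minimizers are among $S_1,\dots,S_{i+1}$. So the answers of the round are determined, and the counter has increased by one.

*A free query.* Let $s$ be least with $b_s>i$, and expose all stages up to $b_s$. This increases the counter by at most $m+1$. We identify a single set $Z$ whose value may still be needed. For an evaluation, $Z$ is the queried set.

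For a minimization of $f-x$, call the query bad if $|x_u-\rho_sa_u|\le\mu_s$ for some $u\in V$. Given the earlier stages, $\rho_s$ is uniform on $K$ points with spacing $K^{-(b_s+1)}$. Since $|a_u|\ge1$, the query is bad with probability at most $n(32\Sigma+1)/K$.

If it is not bad, then the modular function $\rho_sa-x$ has a unique minimizer $Z$ on the subcube $\mathcal C_{s+1}$, and every other set there is worse by more than $\mu_s$. The set $Z$ is determined by the exposed stages. By Lemma 13, it is also the unique minimizer of $f-x$ on $\mathcal C_{s+1}$. All values of $f$ outside $\mathcal C_{s+1}$ are already known.

For either kind of query, we now expose $m+1$ stages at a time until $f(Z)$ is determined. We continue past stage $b_{s'}$ with $s'>s$ only if $Z\cap B_{s'}=\{z_{s'}\}$, which has conditional probability at most $1/2$. So at most two further blocks are exposed in expectation. In total, a free query increases the counter by at most $3(m+1)=n+3$ in expectation.

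*Conclusion.* The expected final value of the counter is at most
$$W=2m+3+R+(n+3)E.$$
By Markov's inequality, it reaches $t$ with probability at most $W/t$. If it does not, and no query is bad, then the output is determined before $U_t$ is exposed. It then equals $r_t$ with probability at most $1/K$.

Since $\Sigma\le n^2/3$, the probability of success is at most
$$\frac Wt+\frac{n^2Q(6\Sigma+1)+n^3(32\Sigma+1)+1}{K}\le\frac Wt+\frac{15Qn^5}{K}<\frac Wt+\frac16.$$
Success with probability $2/3$ therefore forces $W\ge t/2$. For $m\ge2$ this gives
$$R+(n+3)E\ge\frac{m^2-3m-5}{2}\ge\frac{n^2}{18}-n.\qquad\square$$

## 4 Variants of the Discrete Newton's Algorithm

### 4.1 The Look-Ahead Method

From the current point $\delta_i$, the method of Dadush et al. [3] computes the Newton point $\delta$ and a trial point $\delta'=2\delta-\delta_i$. It moves to $\delta'$ if the minimizer $S$ there has $k_{\delta'}(S)<0$ and $a(S)>0$, and to $\delta$ otherwise.

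**Corollary 16.** *For every $a$, the look-ahead method started at $\delta_1=1$ takes at least $D(a)-1$ iterations on some cut function. With the standard initialization and $n$ divisible by $3$, both it and the discrete Newton's algorithm take $\Omega(n^2)$ iterations on instances whose values have $O(n^2\log n)$ bits.*

*Proof.* A negative trial point is always rejected, because $f\ge0$, so it need not be queried. After one initial round, each iteration is therefore a single round with at most two queries. Apply part 2 of Theorem 6, and then Theorem 7 with $Q=2$ and $E=0$. □

So the $O(n^2)$ bound of [3] is tight. The same argument applies to any rule that tests finitely many trial points on the line in each iteration, however aggressive. For such rules, the question of Gupta and Zhu [5] has a negative answer in the worst case.

### 4.2 The Quickest Transshipment Problem

Here $V$ is the set of terminals of a network with capacities and transit times. The vector $a$, with $a(V)=0$, gives the supplies and demands. Let $o^\theta(S)$ be the maximum amount that the sources in $S$ can send to the sinks outside $S$ within time $\theta$. The least feasible time horizon is the least $\theta^*$ with $o^{\theta^*}(S)\ge a(S)$ for all $S$ (see [11]).

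A parametric algorithm for this problem knows everything except the capacities. In each round it chooses finitely many $\theta\ge0$. For each of them it receives a minimizer $S$ of $o^\theta-a$, together with the entire function $\theta'\mapsto o^{\theta'}(S)$.

**Theorem 17.** *For every $n\ge2$, there is a network with $n$ terminals and zero transit times that has the following property. For every randomized parametric algorithm with fewer than $\lfloor n^2/4\rfloor$ rounds and every $\varepsilon>0$, there are rational capacities for which the algorithm finds $\theta^*$ with probability at most $\varepsilon$.*

*Proof.* Let $p=\lfloor n/2\rfloor$ and $q=\lceil n/2\rceil$. Take sources $u_1,\dots,u_p$ with supply $q$, sinks $v_1,\dots,v_{q-1}$ with demand $1$, and a sink $v_q$ with demand $pq-q+1$. The network consists of all arcs $(u_i,v_j)$, listed in lexicographic order.

We claim that $\alpha_l=pq-l$ for $0\le l\le pq$. Write $l=iq+j$ with $0\le j<q$, and consider the sets that none of the first $l$ arcs leaves. Such a set without $v_q$ omits $u_1,\dots,u_i$. The best one is $\{u_{i+1},\dots,u_p,v_1,\dots,v_j\}$, of value $pq-l$.

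Such a set with $v_q$ has positive value only if it contains all the sources. Its value is then at most $q-1-\min\{l,q-1\}\le pq-l$. This proves the claim, so the list is complete and all $pq=\lfloor n^2/4\rfloor$ arcs are critical.

Use the weights of Proposition 10 as capacities, and let $f$ be their cut function. Then $o^\theta=\theta f$ and $\theta^*=1/\delta^*$, and a query $\theta>0$ is equivalent to the query $\delta=1/\theta$. The query $\theta=0$ returns the set of all sources and reveals only $y_1$, so the simulation in Proposition 10 can answer it in any round. □

Each iteration of the extended method of Schlöter, Skutella and Tran [11] finds a minimizer $S$, computes the root of $o^\theta(S)-a(S)$, minimizes at that root, and tests finitely many longer jumps. This takes at most three rounds. So the method needs $\Omega(n^2)$ iterations on $n$ terminals in the worst case. The same holds for the method of Kamiyama [6], for any jump factor that does not depend on the capacities.

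## 5 Future Directions

For each $a$, the worst-case number of iterations of the discrete Newton's algorithm, over all $f$ and $\delta_1$, lies between $D(a)$ and $7D(a)+1$. We do not know the best constant in this comparison. We also do not know whether $D(a)$ can be computed, or approximated within a constant factor, in polynomial time.

Theorem 7 bounds the encoding length for one family of directions. It would be interesting to determine the number of rounds as a function of both the direction and the encoding length of $f$.

Finally, the networks in Theorem 17 have zero transit times. We do not know whether positive transit times can force a parametric algorithm to use more than quadratically many rounds in the number of terminals.

## References

[1] Evgeniya Artemova and Christina Yu. Lower bounds on the discrete Newton's algorithm for the submodular line search problem. SPUR+ paper, 2022.

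[2] Deeparnab Chakrabarty, Andrei Graur, Haotian Jiang, and Aaron Sidford. Improved lower bounds for submodular function minimization. *arXiv preprint arXiv:2207.04342*, 2022.

[3] Daniel Dadush, Zhuan Khye Koh, Bento Natura, and László A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. *arXiv preprint arXiv:2004.08634*, 2020.

[4] Michel X. Goemans, Swati Gupta, and Patrick Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. In *Integer Programming and Combinatorial Optimization*, pages 212–227. Springer, 2017.

[5] Swati Gupta and Alec Zhu. Faster parametric submodular function minimization by exploiting duality. *arXiv preprint arXiv:2603.08672*, 2026.

[6] Naoyuki Kamiyama. A simple discrete Newton method for the quickest transshipment problem. *arXiv preprint arXiv:2611.07369*, 2026.

[7] Minimax-optimal root finding for monotone concave functions. *arXiv preprint arXiv:2612.46638*.

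[8] Kiyohito Nagano. A strongly polynomial algorithm for line search in submodular polyhedra. *Discrete Optimization*, 4:349–359, 2007.

[9] Arkadi Nemirovski and David Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] Tomasz Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, pages 429–478. Springer, 1998.

[11] Miriam Schlöter, Martin Skutella, and Khai Van Tran. A faster algorithm for quickest transshipments via an extended discrete Newton method. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, pages 90–102. SIAM, 2022.

[12] Donald M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.
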